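\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\Wa}{\overline{W}}
\newcommand{\Wb}{\overline{\overline{W}}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Proving the robustness of SpatialRNN gradients via one energy identity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The SpatialRNN is a recurrent network whose neurons communicate through a second-order medium. Its main guarantee, due to Salvador-Pomarol, Montanari, Miller, Motter, and Cort\'es, places the frozen-time gradient eigenvalues on circles whose radii do not depend on the input. We derive this guarantee, under the same hypotheses, from a one-line identity: each block of the gradient dynamics multiplies a classical wave energy by a constant. The argument needs no characteristic equation, spectral theorem, or quadratic formula. It also shows that each block is diagonalizable and bounds its powers from above and below. The original statement further calls the eigenvalues simple. We recover this in the sense in which it was proved, show that it is false in the sense of algebraic multiplicity one, and determine exactly when that reading holds.
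\end{abstract}

\section{Introduction}

A recurrent neural network (RNN) can learn long-range dependencies only if its gradients survive many time steps \citep{bengio}. This is hard to arrange through the weights alone, because the Jacobians also contain activation derivatives, which vary with the input. The SpatialRNN of \citet{spatial} addresses the difficulty with a second-order recurrence. Their main result (Theorem~3.3 of that paper) states that, under a symmetry condition and a norm condition, the activation derivatives can move the gradient eigenvalues only along fixed circles.

The original proof, which is the only one we know of, computes the eigenvalues. It passes to the determinant of a quadratic matrix polynomial, factors it by blocks, and diagonalizes a symmetric matrix in each block. It then solves the resulting scalar quadratics, checks their discriminants, and evaluates the moduli of the roots. All dependence on the input cancels in the last step. This cancellation suggests a question: \textit{Can the radii be found without solving for the eigenvalues?}

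In this paper, we obtain them from a conservation law. The symmetry condition makes each block multiply a quadratic form by a constant $\alpha_i$, and the norm condition makes that form positive. The block therefore scales every length by $\sqrt{\alpha_i}$, and in particular the length of every eigenvector. The form is the known discrete energy of a wave equation (see Sec.~\ref{sec:conclusion} for its history). Our contribution is to show that it proves the theorem by itself, and to settle the multiplicities.

\section{Model and Frozen-Time Gradients}\label{sec:model}

Given inputs $x_t$, the SpatialRNN updates a neuron state $h_t\in\mathbb R^n$ and a medium state $\psi_t\in\mathbb R^n$ by
\begin{equation}\label{eq:model}
h_t=\Phi(W_xx_t+W_\psi\psi_t+b_h),\qquad
\psi_t=\Wa\psi_{t-1}+\Wb\psi_{t-2}+Bh_{t-1},
\end{equation}
starting from $h_0=\psi_0=\psi_{-1}=0$. All weights are real, and $\Phi$ acts entrywise. Fix $t$ and let $\Psi_m=\partial\psi_{t+m}/\partial h_t$. The chain rule gives $\Psi_0=0$, $\Psi_1=B$, and, for $m\ge1$,
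\begin{equation}\label{eq:companion}
\begin{pmatrix}\Psi_{m+1}\\ \Psi_m\end{pmatrix}
=\mathcal A(D_m)\begin{pmatrix}\Psi_m\\ \Psi_{m-1}\end{pmatrix},
\qquad
\mathcal A(D):=\begin{pmatrix}\Wa+BDW_\psi&\Wb\\ \I&0\end{pmatrix},
\end{equation}
where $D_m$ holds the activation derivatives at time $t+m$. Each $D_m$ belongs to the set $\mathcal D$ of diagonal matrices with entries in $[\inf\Phi',\sup\Phi']$, so its norm is at most $\overline{\Phi'}:=\sup|\Phi'|$. Throughout, $\|\cdot\|$ is the Euclidean norm or the induced matrix norm.

The \textit{frozen-time} dynamics iterate the companion matrix $\mathcal A=\mathcal A(D)$ for one fixed $D\in\mathcal D$. An eigenvalue is \textit{semisimple} if all its Jordan blocks have size one. The dynamics are \textit{marginally stable} if the spectral radius is $1$ and the eigenvalues of modulus $1$ are semisimple.

\begin{remark}
The other theorem in the main text of \citet[Theorem~2.3]{spatial} states that $\psi_t=\sum_{j=1}^{t-1}W_jh_{t-j}$, where $W_0=0$, $W_1=B$, and $W_j=\Wa W_{j-1}+\Wb W_{j-2}$. As they observe, this is an impulse response: $h_s$ alone contributes $W_jh_s$ to $\psi_{s+j}$, and contributions add by linearity. We do not use it.
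\end{remark}

\section{Energy Scaling and the Gradient Spectrum}

We first state the robustness theorem (Sec.~\ref{sec:main}). We then record two consequences that go beyond it and play no part in its proof (Sec.~\ref{sec:more}).

\subsection{Eigenvalues on Prescribed Circles}\label{sec:main}

Partition the coordinates into blocks of sizes $n_1+\dots+n_k=n$. For any of the $n\times n$ weight matrices, and for $D$, a subscript $i$ denotes the $i$th diagonal block.

\begin{theorem}[Robust gradient spectrum; after \citealp{spatial}, Theorem~3.3]\label{thm:main}
Let $\Wa$ and $\Wb$ be block upper-triangular, with arbitrary blocks above the diagonal and with $\Wb_i=-\alpha_i\I$, $\alpha_i>0$. Assume that:
\begin{enumerate}
\item Each $\Wa_i$ is symmetric, $B$ is block diagonal, and $W_\psi=\Sigma B^\top$ with $\Sigma$ real and diagonal.
\item $\|\Wa_i\|+\overline{\Phi'}\,\|B_i\|\,\|W_{\psi,i}\|<2\sqrt{\alpha_i}$ for each $i$.
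\end{enumerate}
Then, for every $D\in\mathcal D$, the eigenvalues of $\mathcal A$, counted with multiplicity, are those of the matrices
\begin{equation}\label{eq:blocks}
A_i=\begin{pmatrix}N_i&-\alpha_i\I\\ \I&0\end{pmatrix},\qquad
N_i=\Wa_i+B_iD_iW_{\psi,i},\qquad i=1,\dots,k.
\end{equation}
Block $i$ contributes exactly $2n_i$ eigenvalues, all of modulus $\sqrt{\alpha_i}$. They are nonreal, and they are semisimple eigenvalues of $A_i$.
\end{theorem}

\begin{proof}
The full proof is in Appendix~\ref{apx:main}. It uses the energy
$E(u,v)=\|u\|^2+\alpha_i\|v\|^2-\operatorname{Re}(u^*N_iv)$.
Condition~1 gives $E(A_iz)=\alpha_iE(z)$, and condition~2 gives $E(z)>0$ for $z\ne0$. For an eigenvector $z$, these two facts say that $|\lambda|^2=\alpha_i$.
\end{proof}

\begin{remark}[The word ``simple'']\label{rmk:simple}
The original theorem has the same hypotheses and calls the $2n_i$ eigenvalues simple. Its proof shows that each one is a simple root of its own real quadratic $\lambda^2-\mu\lambda+\alpha_i$, where $\mu$ is an eigenvalue of $N_i$. Theorem~\ref{thm:main} contains this assertion, because a nonreal root of a real quadratic is simple. If the word is read as algebraic multiplicity one in $\mathcal A$, the assertion is false (Sec.~\ref{sec:examples}). Proposition~\ref{prop:mult} gives the exact additional hypothesis that this reading requires.
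\end{remark}

\subsection{Uniform Bounds and Multiplicities}\label{sec:more}

Eigenvalues alone do not limit the transient growth or decay of a nonnormal matrix. The energy does, since it controls every vector.

\begin{proposition}[Two-sided bounds at every lag]\label{prop:bound}
Under the hypotheses of Theorem~\ref{thm:main}, set
\[
\theta_i=\frac{\|\Wa_i\|+\overline{\Phi'}\,\|B_i\|\,\|W_{\psi,i}\|}{2\sqrt{\alpha_i}}<1,\qquad
\kappa_i=\sqrt{\frac{1+\theta_i}{1-\theta_i}},\qquad
|(u,v)|_i^2=\|u\|^2+\alpha_i\|v\|^2.
\]
Then, for all $D\in\mathcal D$, $z\in\mathbb C^{2n_i}$, and $m\ge0$,
\[
\kappa_i^{-1}\alpha_i^{m/2}\,|z|_i\;\le\;|A_i^mz|_i\;\le\;\kappa_i\,\alpha_i^{m/2}\,|z|_i.
\]
\end{proposition}

\begin{proof}
We compare $E$ with $|\cdot|_i^2$; see Appendix~\ref{apx:more}.
\end{proof}

\begin{proposition}[Multiplicities in the full system]\label{prop:mult}
Under the hypotheses of Theorem~\ref{thm:main}, fix $D\in\mathcal D$.
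\begin{enumerate}
\item[(a)] All eigenvalues of $\mathcal A$ have algebraic multiplicity one if and only if no $N_i$ has a repeated eigenvalue and no two matrices $N_i,N_j$ with $i\ne j$ and $\alpha_i=\alpha_j$ share an eigenvalue.
\item[(b)] An eigenvalue that belongs to only one $A_i$ is semisimple for $\mathcal A$. In particular, if one $\alpha_i$ equals $1$ and all others are smaller, the frozen-time dynamics are marginally stable.
\end{enumerate}
\end{proposition}

\begin{proof}
Both parts follow from semisimplicity within the blocks; see Appendix~\ref{apx:more}.
\end{proof}

\section{Examples}\label{sec:examples}

All three examples use $\Phi=\tanh$, so $\overline{\Phi'}=1$. In the first two, $n=2$, $B=\Sigma=D=\I$, $\Wb=-\I$, and the diagonal blocks of $\Wa$ vanish. Condition~1 then holds, and condition~2 reads $1<2$.

\smallskip
\textbf{Repeated eigenvalues in one block.}
Take $k=1$ and $\Wa=0$. The characteristic polynomial of $\mathcal A$ is $(\lambda^2-\lambda+1)^2$, so both eigenvalues $e^{\pm\mathrm i\pi/3}$ are double. Thus ``semisimple'' cannot be replaced by ``algebraically simple'' in Theorem~\ref{thm:main}.

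\smallskip
\textbf{Resonance between two blocks.}
Take $k=2$, $n_1=n_2=1$, and $\Wa=\left(\begin{smallmatrix}0&1\\0&0\end{smallmatrix}\right)$. The eigenvalues $\lambda=e^{\pm\mathrm i\pi/3}$ are again double. Their eigenvectors are the pairs $(\lambda v,v)$ with $(\Wa+\I)v=(\lambda+\lambda^{-1})v=v$, that is, with $\Wa v=0$. Each eigenspace is therefore a line, so $\mathcal A$ has Jordan blocks of size two and unbounded powers. Thus semisimplicity need not pass from the blocks to $\mathcal A$, and two coupled blocks with $\alpha_i=1$ need not be marginally stable.

\smallskip
\textbf{Weight bounds used in practice.}
The experiments of \citet{spatial} impose $\alpha_1=1$, $\|\Wa_1\|\le1.7$, and $\|B_1\|,\|W_{\psi,1}\|\le0.2$. These values give $\theta_1\le0.87$ and $\kappa_1<3.8$. For any frozen $D$, no power of $A_1$ stretches or shrinks any vector by a factor greater than $3.8$.

\section{Conclusion}\label{sec:conclusion}

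Each diagonal block of the frozen-time gradient dynamics is $\sqrt{\alpha_i}$ times an isometry of a suitable norm. The input changes the norm but not the scale factor, which explains why the radii are robust. Our proof shares with the original only the reduction to diagonal blocks and the observation that $N_i$ is symmetric with $\|N_i\|<2\sqrt{\alpha_i}$. One identity replaces the matrix polynomial, the diagonalization, and the computation of roots.

\smallskip
\textbf{Related work.}
Theorem~\ref{thm:main} is due to \citet{spatial}, apart from the treatment of multiplicities. The matrix $A_i$ is also the iteration matrix of the heavy-ball method on a quadratic, and their proof parallels the classical eigenvalue analysis of that method \citep{polyak}. The energy is not ours. For $\alpha_i=1$, it is the conserved energy of the leapfrog, or St\"ormer--Verlet, scheme for a linear wave equation, and energy arguments for such schemes go back to \citet{cfl}. \citet{orvieto23} derives this invariant from a Lyapunov equation and applies it to momentum methods, and \citet[Sec.~4]{orvieto26} gives a damped version for quadratics. Related forms are known as Tur\'an determinants in the theory of block Jacobi matrices \citep{swiderski}.

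The closest work is that of \citet{merkulov}, whose Lyapunov function is the expression $\|u\|^2-\ip wv$ in Eq.~\eqref{eq:identity} below. They reach it by diagonalizing, solving for the eigenvalues, and computing Schur decompositions. We argue in the opposite direction, verifying the identity directly and reading the spectrum from it. For heavy-ball iterations, upper bounds of the kind in Proposition~\ref{prop:bound} were obtained by \citet{wang}. Finally, \citet[Theorem~A.3]{spatial} use a nearby form, with $\frac{2\alpha_i}{1+\alpha_i}\Wa_i$ in place of $N_i$, to prove decay under switching when $\alpha_i<1$. There it satisfies an inequality under a different norm condition and does not determine the radii.

\smallskip
\textbf{Limitation.}
Like the original theorem, our results concern a frozen $D$. The energy depends on $D$, so it need not be conserved when $D_m$ varies with time.

\smallskip
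\textbf{Future work.}
Because the energy is affine in $D$, its drift along a trajectory is governed by the increments $D_{m+1}-D_m$. Estimating this drift for realistic inputs may help explain the nearly constant gradient norms that \citet{spatial} observe in trained networks.

\begin{thebibliography}{9}

\bibitem[Bengio et~al.(1994)]{bengio}
Y.~Bengio, P.~Simard, and P.~Frasconi.
Learning long-term dependencies with gradient descent is difficult.
\emph{IEEE Transactions on Neural Networks}, 5(2):157--166, 1994.

\bibitem[Courant et~al.(1928)]{cfl}
R.~Courant, K.~Friedrichs, and H.~Lewy.
\"Uber die partiellen Differenzengleichungen der mathematischen Physik.
\emph{Mathematische Annalen}, 100:32--74, 1928.

\bibitem[Merkulov \& Oseledets(2023)]{merkulov}
D.~Merkulov and I.~Oseledets.
Another approach to build Lyapunov functions for the first order methods in the quadratic case.
arXiv:2310.15880, 2023.

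\bibitem[Orvieto(2023)]{orvieto23}
A.~Orvieto.
An accelerated Lyapunov function for Polyak's heavy-ball on convex quadratics.
arXiv:2301.05799, 2023.

\bibitem[Orvieto(2026)]{orvieto26}
A.~Orvieto.
Heavy-ball acceleration beyond quadratics via Verlet energies.
arXiv:2612.10227, 2026.

\bibitem[Polyak(1964)]{polyak}
B.~T. Polyak.
Some methods of speeding up the convergence of iteration methods.
\emph{USSR Computational Mathematics and Mathematical Physics}, 4(5):1--17, 1964.

\bibitem[Salvador-Pomarol et~al.(2026)]{spatial}
A.~Salvador-Pomarol, A.~N. Montanari, E.~K. Miller, A.~E. Motter, and J.~Cort\'es.
Learning infinite context windows in recurrent architectures via spatial neural computing.
arXiv:2610.10690, 2026.

\bibitem[\'Swiderski(2017)]{swiderski}
G.~\'Swiderski.
Spectral properties of block Jacobi matrices.
arXiv:1705.06138, 2017.

\bibitem[Wang et~al.(2020)]{wang}
J.-K. Wang, C.-H. Lin, and J.~Abernethy.
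A modular analysis of provable acceleration via Polyak's momentum: Training a wide ReLU network and a deep linear network.
arXiv:2010.01618, 2020.

\end{thebibliography}

\appendix
\section{Proofs}

\subsection{Proof of the Main Theorem}\label{apx:main}

For complex vectors, we write $\ip uv=\operatorname{Re}(u^*v)$.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Order the coordinates of $(u,v)\in\mathbb C^n\times\mathbb C^n$ by blocks, as $(u_1,v_1,\dots,u_k,v_k)$. Then $\mathcal A$ is block upper-triangular with diagonal blocks $A_i$ of size $2n_i$, so its eigenvalues are theirs.

Fix $i$ and write $A,N,\alpha$ for $A_i,N_i,\alpha_i$. By condition~1, $N=\Wa_i+B_i(D_i\Sigma_i)B_i^\top$ is symmetric. By condition~2, $\|N\|<2\sqrt\alpha$. Since $2\sqrt\alpha\,\|u\|\|v\|\le\|u\|^2+\alpha\|v\|^2$, the form
\begin{equation}\label{eq:energy}
E(u,v)=\|u\|^2+\alpha\|v\|^2-\ip{u}{Nv},\qquad u,v\in\mathbb C^{n_i},
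\end{equation}
is positive definite. We have $A(u,v)=(w,u)$ with $w=Nu-\alpha v$, and
\begin{equation}\label{eq:identity}
\boxed{\;E(w,u)=\alpha\|u\|^2+\ip{w}{w-Nu}=\alpha\big(\|u\|^2-\ip wv\big)=\alpha E(u,v),\;}
\end{equation}
where the last step uses $\ip{Nu}{v}=\ip{u}{Nv}$. If $Az=\lambda z$ with $z=(u,v)\ne0$, this reads $|\lambda|^2E(z)=\alpha E(z)$. Hence $|\lambda|=\sqrt\alpha$.

If $\lambda$ were real, then $w=\lambda u$ and $u=\lambda v$ would give $\ip wv=\|u\|^2$, and \eqref{eq:identity} would force $E(z)=0$. Finally, $A/\sqrt\alpha$ preserves the norm $\sqrt E$, so its powers are bounded. Its eigenvalues have modulus one, so it has no Jordan block of size greater than one.
\end{proof}

\subsection{Proofs of the Additional Results}\label{apx:more}

\begin{proof}[Proof of Proposition~\ref{prop:bound}]
For $z=(u,v)$, we have $|\ip{u}{N_iv}|\le2\theta_i\sqrt{\alpha_i}\,\|u\|\|v\|\le\theta_i|z|_i^2$, and therefore
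\[
(1-\theta_i)|z|_i^2\le E(z)\le(1+\theta_i)|z|_i^2.
\]
Iterating \eqref{eq:identity} gives $E(A_i^mz)=\alpha_i^mE(z)$. Apply the displayed inequalities to both sides and take square roots.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:mult}]
(a) For $\lambda\ne0$, the equation $A_i(u,v)=\lambda(u,v)$ is equivalent to $u=\lambda v$ and $N_iv=(\lambda+\alpha_i/\lambda)v$. By Theorem~\ref{thm:main}, a nonzero solution requires $|\lambda|^2=\alpha_i$, and then $\lambda+\alpha_i/\lambda=2\operatorname{Re}\lambda$. Since each $A_i$ is diagonalizable, the algebraic multiplicity of $\lambda$ in $\mathcal A$ is
\[
\sum_{i:\ \alpha_i=|\lambda|^2}\dim\ker\big(N_i-2(\operatorname{Re}\lambda)\I\big).
\]
Every eigenvalue $\mu$ of $N_i$ equals $\lambda+\alpha_i/\lambda$ for some $\lambda\ne0$, which is then an eigenvalue of $A_i$. Hence every pair $(\alpha_i,\mu)$ occurs as $(|\lambda|^2,2\operatorname{Re}\lambda)$. The sums are therefore all at most one exactly when no such pair is repeated, within a block or between blocks.

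(b) Let $p_i$ be the minimal polynomial of $A_i$, which has no repeated root by Theorem~\ref{thm:main}. Let $V_i$ be the span of the coordinates $u_1,v_1,\dots,u_i,v_i$, with $V_0=\{0\}$. Block triangularity gives $p_i(\mathcal A)V_i\subseteq V_{i-1}$, so $p_1\cdots p_k$ annihilates $\mathcal A$. An eigenvalue of only one $A_i$ is a simple root of this product, and is therefore semisimple for $\mathcal A$. If one $\alpha_i$ equals $1$ and the others are smaller, the spectral radius is $1$ and every eigenvalue of modulus $1$ belongs to that block alone.
\end{proof}

\end{document}
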